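# FROZEN CACHES: HOW MANY CYCLES REPLACE A MINIMUM-MEAN-CYCLE SEPARATOR?

Claude

*Autonomous unpublished manuscript*

Table 1: Worst-case size of a fixed cycle cache that approximates the full cycle hinge within a factor $\alpha$ for all arc weights. Networks have at most $n$ nodes and $m$ arcs. An arc is *two-way* if both of its residual copies exist.

| Residual graph | Factor $\alpha$ | Cache size |
|---|---|---|
| Two-way arcs contain a spanning tree | $2\le\alpha\le n/15$ | $\alpha^{\Theta(n/\alpha)}$ |
| All arcs two-way | fixed, $2L-1<\alpha<2L+1$ | $\exp\Theta(n^{1/L})$ |
| All arcs two-way | $(2+o(1))\ln n/\ln\ln n$ | $2m+n^{1+o(1)}$ suffices; no polynomial size improves the constant 2 |

## ABSTRACT

GapCycle trains cost predictors for minimum-cost flow on a cache of residual cycles, which a minimum-mean-cycle separator refreshes as predictions drift. We ask how large the cache must be if it is chosen once and never refreshed. At a nondegenerate reference flow, approximating the full hinge within a factor $\alpha$ takes $\alpha^{\Theta(n/\alpha)}$ cycles in the worst case, and so does the corresponding drift-free regret bound. When every arc can be traversed both ways, the answer is a staircase that drops at the odd integers: $\exp\Theta(n^{1/L})$ cycles are necessary and sufficient for $2L-1<\alpha<2L+1$. In that setting, an almost linear number of cycles achieves the factor $(2+o(1))\ln n/\ln\ln n$ on every graph. This improves on the $O(\log n)$ factor given by low-stretch trees, and it is optimal among polynomial-size caches, including the leading constant.

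# 1 INTRODUCTION

A flow has minimum cost precisely when its residual graph has no negative cycle. GapCycle (Anonymous, 2027) turns this criterion into a loss for decision-focused learning by penalizing the most negative cycle mean of a loss-augmented cost vector. This *full hinge* bounds decision regret.

Training uses a cheaper *cached hinge*, which inspects only stored cycles. Its regret certificate deteriorates as predictions move away from the last separator call. The residual graph, however, never changes. It is therefore natural to ask whether a well-chosen cache could serve for all predictions at once, and how large it would have to be.

The answer depends on the arcs that can be traversed in both directions, because cycles can cancel along them. Our contributions are: (i) the optimal cache size at nondegenerate flows, up to a constant in the exponent, both for approximating the hinge and for controlling regret; (ii) the optimal size, in the same sense, for every fixed factor other than the odd integers when all arcs are two-way; and (iii) the optimal factor for small caches in that setting, with its leading constant. The last result also yields a drift certificate that ignores node potentials, and it extends to minimum-ratio cycles.

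# 2 RELATED WORK

**Cached and solver-free training.** Mulamba et al. (2021) cache feasible solutions, and GapCycle caches cycles. MOM (Sun et al., 2023) and LAVA (Berden et al., 2026) use a fixed family of reduced costs or adjacent vertices. At a nondegenerate flow, both families correspond to the fundamental cycles of the basis tree. Theorem 1 measures what larger fixed families can gain.

**Cycles from trees.** Chen et al. (2022) approximate undirected minimum-ratio cycles by fundamental cycles of random low-stretch trees. Combining their argument with spanning trees of expected stretch $O(\log n)$ (Hajiaghayi, 2026) gives a polynomial-size cache with factor $O(\log n)$. This is the best earlier bound we know. Kyng et al. (2026) obtain candidate cycles from distance oracles, with running time as the objective.

**Convex and metric geometry.** Our question asks for an approximation of a polytope by few of its vertices. For general symmetric bodies in dimension $d$, Barvinok (2014) obtains a factor $O(\sqrt{d/k})$ with $O(d^k)$ vertices. Dilworth et al. (2020) study projections onto cycle spaces of diamond-like graphs. Our two-way lower bound uses such graphs, with a hidden random path in the spirit of Imase and Waxman (1991).

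The upper bounds borrow shortcutting and multiscale approximation of loops from work on filling inequalities (Gromov, 1983; Young, 2013). They also use telescoping ball-growth ratios (Fakcharoenphol et al., 2004; Krauthgamer et al., 2005) and sparse covers (Awerbuch & Peleg, 1990). The staircase resembles the stretch–space trade-off of distance oracles (Thorup & Zwick, 2005).

# 3 FROZEN CYCLE CACHES

## 3.1 Problem Setting: The Cycle Hinge

Consider a connected network with at most $n$ nodes and $m$ arcs, true costs $c$, and a reference optimum $x^\star$. We assume that the underlying undirected graph is simple. Parallel and antiparallel arcs can be removed by subdividing every arc once, which preserves cycle means and replaces $n$ by $n+m$.

A *cycle* is a simple directed cycle of the residual graph, other than the two copies of a single arc. For a closed residual walk $W$, let $|W|$ be its length and $a_W$ its signed arc-count vector. For a set $\mathcal C$ of cycles, define

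$$H(h)=\max_{C}\left[-\frac{a_C^\top h}{|C|}\right]_+,\qquad H_{\mathcal C}(h)=\max_{C\in\mathcal C}\left[-\frac{a_C^\top h}{|C|}\right]_+,$$

where an empty maximum is zero.

Write $r_v=(\|v\|_2^2+\varepsilon_c^2)^{1/2}$ and $\bar v=v/r_v$ for a fixed $\varepsilon_c>0$. Given a prediction $\hat c$, GapCycle evaluates these hinges at $h=\bar{\hat c}-\kappa\bar c$. Theorem 1 of Anonymous (2027) states that, for $\kappa>0$, every $\hat c$-optimal flow $\hat x$ satisfies

$$c^\top(\hat x-x^\star)\le\frac{r_c}{\kappa}\,\|\hat x-x^\star\|_1\,H(h).\tag{1}$$

## 3.2 Distortion and Two-Way Arcs

The *distortion* of a cache $\mathcal C$ is the least $\alpha\ge1$ such that $H(h)\le\alpha H_{\mathcal C}(h)$ for all $h$.

If no arc is two-way, finite distortion requires every cycle. Indeed, weight $-1$ on a cycle and $n$ elsewhere makes it the only negative cycle. We study two cases where cancellation is available.

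- The two-way arcs contain a spanning tree, as they do at every nondegenerate basic flow. Let $b_{\rm tree}(n,\alpha)$ be the least cache size that always suffices for distortion at most $\alpha$.
- All arcs are two-way, and the corresponding size is $b_{\rm two}(n,\alpha)$. Here $H$ is a seminorm. It bounds the change in the hinge of every reference flow on the network.

# 4 THEORY

Each theorem is followed by a sketch. Appendix A contains the full proofs.

## 4.1 NONDEGENERATE FLOWS

**Theorem 1** (Cache size with a two-way spanning tree)**.** *Uniformly for $2\le\alpha\le n/15$,*

$$\ln b_{\rm tree}(n,\alpha)=\Theta\!\left(\frac{n\ln\alpha}{\alpha}\right).$$

*The lower bound holds at a unique nondegenerate optimum of a network with $O(n)$ arcs.*

**Proof sketch.** Split a cycle whenever two of its non-tree arcs, $a$ positions apart, are within tree distance of order $\alpha\sqrt a$. All splits together increase length by a factor at most $\alpha$. In a piece that cannot be split, nodes that are close in the tree are visited at nearby times, so few such pieces exist. The lower bound hides one good arc in each of order $n/\alpha$ stages.

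Every cycle is the sum of the fundamental cycles of its non-tree arcs, so the fundamental cycles have distortion at most $n$. By Theorem 1, no polynomial-size cache improves on this worst case by more than a constant factor. The same obstruction applies to regret.

**Corollary 1** (Drift-free regret control)**.** *Let $\kappa>0$. A cache of distortion at most $\alpha$ satisfies*

$$c^\top(\hat x-x^\star)\le\alpha\,\frac{r_c}{\kappa}\,\|\hat x-x^\star\|_1\,H_{\mathcal C}(h)\tag{2}$$

*for all predictions. For $2\le\alpha\le n/45$, there is an instance with a fixed true cost and a unique nondegenerate optimum on which every cache satisfying (2) for all predictions has size $\alpha^{\Omega(n/\alpha)}$.*

## 4.2 TWO-WAY NETWORKS

**Theorem 2** (The staircase)**.** *Fix an integer $L\ge1$ and $\alpha\in(2L-1,2L+1)$. Then*

$$\ln b_{\rm two}(n,\alpha)=\Theta(n^{1/L}).$$

*At $\alpha=2L-1$, the same lower bound holds, and the upper bound holds with an extra factor $\ln n$.*

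**Proof sketch.** Replace a cycle by successively coarser geodesic polygons. Each of $L-1$ coarsenings costs twice its length, and the final polygon costs its length once. To avoid a factor $\ln n$, we pass to a cycle without efficient shortcuts and encode polygon corners as unordered sets, weighted by ball sizes. The lower bound nests $L$ levels of hidden choices. Each level adds almost 2 to the best cycle mean but adds almost nothing to the cached hinge.

**Theorem 3** (Small caches)**.** *Let $n\le b\le\exp(n^{o(1)})$. Every two-way network has a cache of size $2m+nb^{o(1)}$ and distortion at most*

$$(2+o(1))\frac{\ln n}{\ln\ln b}.$$

*On some series–parallel two-way network, every cache of size at most $b$ has distortion at least $(2-o(1))\ln n/\ln\ln b$.*

Taking $b=n$ in the first statement gives the almost linear cache of Table 1.

**Proof sketch.** Coarsen by a factor $(\ln b)^{1-o(1)}$ per level, and cache only polygons with short descriptions. Description lengths telescope across levels, so most polygons that occur are cached. Triangles from sparse covers handle the rest at lower-order total cost.

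**Corollary 2** (Drift modulo potentials)**.** *Let $\mathcal S$ have distortion at most $\alpha$ for the two-way version of a network. For any reference flow, suppose that $H(h)\le\tau$ or that $\mathcal C$ contains a most-violated cycle for $h$, where $\tau\ge0$. Then, for every $h'$,*

$$H(h')\le H_{\mathcal C}(h')+\tau+2\alpha\max_{C\in\mathcal S}\frac{|a_C^\top(h'-h)|}{|C|}.$$

GapCycle's certificate has the drift term $2\|h'-h\|_\infty$, and one may use the smaller of the two terms. The new term vanishes when $h'-h$ is a difference of node potentials. A single list $\mathcal S$ serves all instances on the network.

**Corollary 3** (Minimum-ratio cycles)**.** *Give a two-way network arbitrary positive arc lengths $\omega$. There is a list of $n^{O(1)}$ cycles that approximates $\max_C(-a_C^\top h/\omega(C))$ within a factor $(2+o(1))\ln n/\ln\ln n$ for all $h$.*

# 5 LIMITATIONS

The bounds are worst-case and count cycles. We claim no running-time advantage over exact separation, and we report no experiments. At a unique optimum the two-way arcs form a forest, so Theorem 1 is the result that concerns the training hinge there. Theorems 2 and 3 apply to such instances through drift. At odd integers $\alpha$, Theorem 2 leaves a factor $\ln n$ in the exponent.

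# 6 CONCLUSION

At nondegenerate flows, refreshing is essential in the worst case: a frozen polynomial-size cache loses a factor of order $n$ in regret control. Measuring drift is far easier. An almost linear list of cycles does it within $(2+o(1))\ln n/\ln\ln n$, and no polynomial list does asymptotically better.

# A PROOFS

Call $y(W)=-a_W^\top h$ the *gain* of a walk. We abbreviate $H=H(h)$ and $\widetilde H=H_{\mathcal C}(h)$, and write $|i-j|_r$ for cyclic distance modulo $r$. Every cache below is constructed without reference to $h$.

## A.1 Closed Walks

**Lemma 1** (Conformal decomposition)**.** *Every closed residual walk $W$ has a decomposition $a_W=\sum_i\lambda_i a_{C_i}$ into cycles on its arcs, with $\lambda_i>0$ and $\sum_i\lambda_i|C_i|\le|W|$. The number of terms is at most the cycle rank of the subgraph that $W$ traverses.*

*Proof.* A nonzero circulation contains a cycle that agrees with its signs. Subtract the largest multiple that reverses no sign, and repeat. Each step lowers the cycle rank of the support and lowers the $\ell_1$ norm by $\lambda_i|C_i|$. The cycles are residual because they use only directions used by $W$. □

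To *cache* $W$ is to add these cycles to $\mathcal C$, together with their reversals if the network is two-way. Thus

$$y(W)\le H|W|\ \text{ always},\qquad y(W)\le\widetilde H|W|\ \text{ if $W$ is cached}.\tag{3}$$

## A.2 Proof of Theorem 1

**Upper bound.** Fix a spanning tree $T$ of two-way arcs, and put $\gamma=(\alpha-1)/4\ge\alpha/8$. A *tour* is a cyclic sequence $f_0,\dots,f_{r-1}$ of non-tree residual arcs, joined by tree paths. Every cycle is a tour.

Suppose that $i\ne j$ and the tails of $f_i,f_j$ are at tree distance at most $\gamma\sqrt{|i-j|_r}$. Split the tour into $(f_i,\dots,f_{j-1})$ and $(f_j,\dots,f_{i-1})$. If their heads are this close, split just after $f_i$ and $f_j$ instead. The two circulations sum to the original one, since a circulation is determined by its non-tree coordinates. By the triangle inequality, total length increases by at most $2\gamma\sqrt a$, where $a\le r/2$ is the number of non-tree arcs in the smaller piece.

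Cache all tours that cannot be split. Repeated splitting of a tour with $r$ non-tree arcs adds length at most $4\gamma(r-\sqrt r)$. This follows by induction from

$$\sqrt r-\sqrt{r-a}=\frac{a}{\sqrt r+\sqrt{r-a}}\le\frac{\sqrt a}{2}.$$

By (3), the distortion is at most $1+4\gamma=\alpha$.

It remains to count unsplittable tours. At most $n^2$ have $r=1$. For $r\ge2$ the tails are distinct. List them in order of first appearance on a fixed closed walk of length less than $2n$ around $T$. The cyclic gaps $\delta_s$ exceed $\gamma$ and sum to less than $2n$. Hence $r\le2n/\gamma$, and there are $\exp O(n\ln\alpha/\alpha)$ possible sets of tails.

The tour indices of consecutive tails in this list differ modulo $r$ by a nonzero amount of absolute value less than $(\delta_s/\gamma)^2$. A given set therefore has at most

$$n\prod_s2(\delta_s/\gamma)^2\le n\prod_s e^{2\delta_s/\gamma}\le ne^{4n/\gamma}$$

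orderings. The same count applies to heads, and the two sequences determine the tour. Each tour contributes at most $n^2$ cycles. Since $\ln n=O(n\ln\alpha/\alpha)$, the upper bound follows.

**Lower bound.** Put $q=\lfloor6\alpha\rfloor+1$ and $s=\lfloor(n-1)/(2q)\rfloor\ge1$. Take a directed path, the *spine*, through nodes $v_0,\dots,v_s$ spaced $q$ arcs apart. Give each $v_i$ with $i<s$ outgoing arcs to $q$ new leaves. This is the tree. Add a *forward* arc from each leaf of $v_i$ to $v_{i+1}$, and a *return* arc from $v_s$ to $v_0$.

All arcs have bounds $[0,2]$. Let $x^\star$ be 1 on leaf arcs, $\eta\in(0,1]$ on the spine, and 0 elsewhere, and choose supplies accordingly. This flow is nondegenerate. It is uniquely optimal for any cost that vanishes on the tree and is positive elsewhere.

Let $|\mathcal C|<q^{s/2}$. Select one forward arc at random in each of the $s$ stages. A fixed cycle with more than $s/2$ forward arcs has all of them selected with probability at most $q^{-s/2}$. Fix a selection for which this happens to no cached cycle. Assign gain $1$ to selected arcs, $-s$ to other forward arcs, $-s/2$ to the return arc, and $0$ to the tree.

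The cycle $C^\star$ through all selected arcs and the return arc has mean gain $s/(4s+2)\ge1/6$.

A cached cycle of positive gain uses no unselected forward arc. It therefore uses $r\le s/2$ selected arcs, and so avoids the return arc. It must then travel back along the $q$ spine arcs of each stage it jumps, so its length is at least $rq$. Thus $\widetilde H\le1/q$, and the distortion is at least $q/6>\alpha$. Finally, $(s/2)\ln q=\Omega(n\ln\alpha/\alpha)$. □

## A.3 Proof of Corollary 1

Inequality (2) follows from (1). For the converse, use the preceding construction with $3\alpha$ in place of $\alpha$, so that $q>18\alpha$. Given a cache of size less than $q^{s/2}$, let $h_0$ be the negative of the gain vector found there.

Normalization maps onto the open unit ball. For a small fixed $\theta>0$, we can therefore choose $c$ so that $\kappa\bar c$ is $0$ on the tree and $\theta/8$ elsewhere. We can also choose $\hat c$ so that $h=\theta h_0$. Note that $c$ does not depend on the cache.

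First take $\eta=0$. A feasible adjustment with return flow $\nu$ sends $\nu$ through each stage, of which at most 1 uses the selected arc. Its least normalized predicted cost is

$$\theta\left(-\tfrac78s\min\{\nu,1\}+\nu\left(\tfrac s2+\tfrac18\right)\right).$$

Hence $a_{C^\star}$ is the unique optimal adjustment. It remains feasible for $\eta>0$, so by compactness $\hat x-x^\star\to a_{C^\star}$ as $\eta\to0$. Consequently,

$$\frac{\kappa\,c^\top(\hat x-x^\star)}{r_c\|\hat x-x^\star\|_1}\longrightarrow\frac{\theta(s+1)}{8(2s+1)}>\frac{\theta}{16}>\frac{\alpha\theta}{q}\ge\alpha H_{\mathcal C}(h).$$

There are finitely many selections, so one small $\eta>0$ makes (2) fail for all these caches. □

## A.4 Polygons and a Telescoping Identity

Sections A.4–A.7 concern two-way networks. Let $d$ be graph distance, $D$ the diameter, and $B(v,\rho)$ a closed ball. Choose one geodesic between each pair of nodes by a small generic perturbation of arc lengths. Two chosen geodesics then meet in a subpath or not at all. Let $g(u,v)=-g(v,u)$ be the gain of the geodesic from $u$ to $v$.

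A *polygon* $Q$ is a cyclic sequence of nodes, its *corners*, joined by these geodesics. For an antisymmetric function $f$ on pairs of nodes, $f(Q)$ denotes its sum over the sides. The $i$th side meets the earlier sides in at most $i-1$ subpaths, so for $i\ge2$ it raises the cycle rank by at most $i-2$. Caching a polygon with $k$ corners therefore adds at most $2\binom{k-1}{2}$ cycles.

Fix integers $K\ge2$ and $t\ge4$, and set $r_j=K^j$ and $\rho_j=r_j/t$. Scan the nodes in nonincreasing order of $|B(v,\rho_j)|$. Keep a node if its ball is disjoint from those of the nodes already kept. This gives a set $N_j$ with disjoint balls and a map $p_j$ into $N_j$ such that

$$d(v,p_j(v))\le2\rho_j,\qquad|B(p_j(v),\rho_j)|\ge|B(v,\rho_j)|.\tag{4}$$

The map $p_0$ is the identity, and $p_j$ is constant once $\rho_j\ge D$.

Let $C$ be a cycle with nodes $w_i$, indexed modulo its length $\ell$, and let $\mathbb E$ denote the average over $i$. Define the polygon

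$$Q_{ij}=\big(p_j(w_i),\,p_j(w_{i+r_j}),\dots,p_j(w_{i+Kr_j}),\ p_{j+1}(w_{i+r_{j+1}}),\,p_{j+1}(w_i)\big)$$

and the averages

$$\psi_j(f)=\frac{\mathbb E\,f(p_j(w_i),p_j(w_{i+r_j}))}{r_j},\qquad\phi_j=\mathbb E\ln|B(w_i,\rho_j)|\in[0,\ln n].$$

**Lemma 2** (One coarsening step)**.** *For every antisymmetric $f$,*

$$\psi_j(f)-\psi_{j+1}(f)=\frac{\mathbb E\,f(Q_{ij})}{r_{j+1}},\qquad|Q_{ij}|\le\left(2+\frac{16}{t}\right)r_{j+1}.$$

*Proof.* On average, the first $K$ sides contribute $r_{j+1}\psi_j$, and the side within $N_{j+1}$ contributes $-r_{j+1}\psi_{j+1}$. The two sides that change level cancel on average. By (4), each of the first two parts has length at most $r_{j+1}+4\rho_{j+1}$, and each level-changing side has length at most $4\rho_{j+1}$. □

## A.5 Upper Bounds in Theorem 2

**The endpoint.** Put $K=\lceil n^{1/L}\rceil$ and cache all polygons with at most $K+1$ corners. This takes $\exp O(n^{1/L}\ln n)$ cycles. Divide a cycle into runs of at most $K$ sides, using as few runs as possible, and replace each run by a geodesic. The polygons cut off have total length at most $2\ell$, and the remaining polygon has length at most $\ell$. After $L-1$ rounds the remainder is itself cached. By (3), the distortion is at most $2L-1$.

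Now let $\alpha>2L-1$. Fix a small $\epsilon>0$, put $R=16L^2/\epsilon$, and fix an integer $t>4R$. Constants may depend on $L$ and $\epsilon$, and $n$ is large.

**The cache.** For each integer $K$ with $2t\le K\le\lceil n^{1/L}\rceil$, put $k=\lfloor K/t\rfloor\ge K/(2t)$. A *word* of level $j<L$ anchored at a node $v$ is a sequence $x_0,\dots,x_{k-1}$ of distinct points of $N_j$ such that:

1. each $B(x_s,\rho_j)$ lies in $B(v,\rho_{j+1})$;
2. consecutive entries are within distance $2r_j$;
3. each entry has at most $6R$ other entries within distance $2r_j$.

Let $\mu(x)=|B(x,\rho_j)|/|B(v,\rho_{j+1})|$. These numbers sum to at most 1 over the points of $N_j$ allowed by condition 1. The *cost* of a word is

$$\Lambda=-\sum_s\ln(k\mu(x_s)).$$

It is nonnegative by the arithmetic–geometric mean inequality. Call the word *cheap* if $\Lambda\le\Gamma:=3tLn^{1/L}/\epsilon$.

The sum of $\prod\mu(x)$ over all $k$-element sets of allowed points is at most $1/k!\le e^kk^{-k}$. The set underlying a cheap word contributes at least $e^{-\Gamma}k^{-k}$. So for given $K,j,v$ there are at most $e^{\Gamma+k}$ such sets. By conditions 2 and 3, each has at most $k(6R)^k$ orderings as a word. In total there are $\exp O(n^{1/L})$ cheap words.

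Cache every polygon whose corner list is an initial segment of a concatenation of $3t$ cheap words, followed by at most two arbitrary nodes. Also cache all cycles of length at most $n^{1/(2L)}$. The size is $\exp O(n^{1/L})$.

**A cycle without efficient shortcuts.** Assume $H>0$ and put $\sigma=\epsilon/\ln n$. Choose $C$ maximizing $y(C)/|C|^{1+\sigma}$, with length $\ell$ and maximum value $M$. Then

$$H\le Mn^\sigma\le e^\epsilon\,y(C)/\ell.\tag{5}$$

If $\ell\le n^{1/(2L)}$, this gives $H\le e^\epsilon\widetilde H$. Otherwise take $K=\lceil\ell^{1/L}\rceil$. For large $n$ we have $K\ge2t$ and $\ell\le K^L\le2\ell$. We claim that

$$d(w_i,w_{i'})\le3r_{L-1}\quad\Longrightarrow\quad|i-i'|_\ell\le R\,d(w_i,w_{i'}).\tag{6}$$

Write $a=|i-i'|_\ell$ and $\delta=d(w_i,w_{i'})$. We may assume $a>2\delta$. A geodesic splits $C$ into closed walks of lengths $a+\delta$ and $\ell-a+\delta\le\ell$. Lemma 1 gives $y(W)\le M|W|^{1+\sigma}$ for each. Adding these bounds and dividing by $M\ell^\sigma$ yields

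$$\ell\le(a+\delta)\left(\frac{3a}{2\ell}\right)^{\sigma}+\ell-a+\delta.$$

Hence

$$\sigma\ln\frac{2\ell}{3a}\le\ln\frac{a+\delta}{a-\delta}\le\frac{4\delta}{a}.\tag{7}$$

Since $a\le\ell/2$, the leftmost logarithm is at least $\ln(4/3)$. Thus $a=O(\delta\ln n)=O(\ell^{1-1/L}\ln n)$, which is at most $\frac23\ell^{1-1/(2L)}$ for large $n$. That logarithm is therefore at least $\ln n/(4L^2)$. Substituting this back into (7) proves (6).

**Most words of $C$ are cheap.** For $j<L$, let $X_{ij}=(p_j(w_{i+sr_j}))_{0\le s<k}$. We check that it is a word anchored at $w_i$.

Since $kr_j\le K^L/t\le\ell/2$, samples $s$ and $s'$ have cyclic distance $|s-s'|r_j$. If two entries coincided, (4) and (6) would give $r_j\le4Rr_j/t<r_j$. Conditions 1 and 2 follow from $(k-1)r_j+3\rho_j\le\rho_{j+1}$ and $r_j+4\rho_j\le2r_j$. Entries within distance $2r_j$ come from samples within distance $3r_j$, so $|s-s'|\le3R$ by (6). This gives condition 3.

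By (4),

$$\sum_{j<L}\mathbb E\,\Lambda(X_{ij})\le k\sum_{j<L}(\phi_{j+1}-\phi_j-\ln k)\le kL\ln\frac{n^{1/L}}{k}\le Ln^{1/L}.$$

Let $\beta_j$ be the fraction of $i$ for which at least one of the words $X_{i+skr_j,\,j}$, $0\le s<3t$, is not cheap. Markov's inequality and a union bound give $\sum_j\beta_j\le\epsilon$.

**Distortion.** Since $3tk\ge K+1$, the polygon $Q_{ij}$ is cached for all but a fraction $\beta_j$ of the indices. Write $\psi_j=\psi_j(g)$. Lemma 2 and (3) give

$$\psi_j-\psi_{j+1}\le(2+\epsilon)(\widetilde H+\beta_jH),\qquad j\le L-2.$$

At the last level, put $r=r_{L-1}$, $p=p_{L-1}$ and $S=\lfloor\ell/r\rfloor$, so that $\lfloor K/2\rfloor\le S\le K$. The polygon $P_i=(p(w_{i+sr}))_{0\le s\le S}$ has length at most $(S+1)(1+4/t)r$. It is cached for all but a fraction $\beta_{L-1}$ of the indices.

Its first $S$ sides have average total gain $Sr\psi_{L-1}$. Its closing side has length at most $2r$. Because $i\mapsto i+Sr$ is a permutation, the closing sides together form closed walks, so their average gain is at least $-2rH$. For large $n$ it follows that

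$$\psi_{L-1}\le(1+\epsilon)(\widetilde H+\beta_{L-1}H)+\epsilon H.$$

Summing, and using $\psi_0=y(C)/\ell$ and (5), we obtain

$$e^{-\epsilon}H\le(2L-1+L\epsilon)\widetilde H+4\epsilon H.$$

For sufficiently small $\epsilon$, this implies $H\le\alpha\widetilde H$. □

## A.6 Upper Bound in Theorem 3

Use Section A.4 with $K\ge t+3$ and a budget $\Gamma>0$. Put $J=\lceil\ln(tD)/\ln K\rceil$, so that $p_J$ is constant.

**Cheap cells.** A *cell* of level $j<J$ anchored at $v$ is a polygon with $K+1$ corners in $N_j$ followed by two in $N_{j+1}$. Let $B_s$ be the ball around its $s$th corner, of radius $\rho_j$ or $\rho_{j+1}$ respectively. We require $B_s\subseteq B(v,\rho_{j+2})$ for all $s$. The cost of the cell is

$$\Lambda=\sum_s\ln\frac{|B(v,\rho_{j+2})|}{|B_s|}\ge0,$$

and the cell is *cheap* if $\Lambda\le\Gamma$. Balls within one net are disjoint, so $\sum e^{-\Lambda}\le1$ over the cells with a given level and anchor. There are thus at most $nJe^\Gamma$ cheap cells.

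For any cycle, $Q_{ij}$ is a cell anchored at $w_i$, because $r_{j+1}+3\rho_{j+1}\le\rho_{j+2}$. By (4), its average cost is at most $(K+3)(\phi_{j+2}-\phi_j)$. If $\beta_j$ is the fraction of $i$ for which it is not cheap, Markov's inequality gives

$$\sum_{j<J}\beta_j\le\frac{2(K+3)\ln n}{\Gamma}.\tag{8}$$

**Hubs.** We use the sparse cover theorem of Awerbuch and Peleg (1990). For integers $r,t\ge1$, there is a family of node sets, called clusters, with three properties. Every ball of radius $r$ lies in a cluster. Every cluster has a center within distance $(2t-1)r$ of all its nodes. Every node lies in at most $2tn^{1/t}$ clusters.

Take such a cover for each power of two $r<2n$. The *hubs* of a node are the centers of its clusters. Each node has at most $\zeta=2tn^{1/t}(\log_2n+2)$ hubs. Any set of diameter $\delta\ge1$ has a common hub within distance $4t\delta$ of all its members. Fix such a hub $o(u,v)=o(v,u)$ for each pair of distinct nodes.

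**The cache.** Call a pair of distinct nodes *listed* if they are adjacent or are consecutive corners of a cheap cell. Cache:

- all cheap cells;
- the triangle $(u,v,o(u,v))$ for every listed pair;
- the triangle $(v,o,o')$ for every node $v$ and every two hubs $o,o'$ of $v$.

The number of cycles is at most

$$2m+2n\big(J(K+3)^2e^\Gamma+\zeta^2\big).\tag{9}$$

Define $f(u,v)=g(u,v)$ if the pair is listed or $u=v$. Otherwise define $f(u,v)=g(u,o)+g(o,v)$ with $o=o(u,v)$. This function is antisymmetric.

**Lemma 3** (Uncached polygons)**.** *Every polygon $Q$ with $k$ corners satisfies $|f(Q)|\le124\,t\log_2k\cdot|Q|\,\widetilde H$.*

*Proof.* Consider a triangle of diameter $\delta$ with distinct corners, and a common hub $z$ within distance $4t\delta$ of them. For a side $uv$ with $o=o(u,v)$, the definition of $f$ and the cached triangles give

$$|f(u,v)-g(u,o)-g(o,v)|\le9t\delta\widetilde H.$$

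The quantity $g(u,o)+g(o,v)-g(u,z)-g(z,v)$ is the total gain of the cached triangles $(u,o,z)$ and $(v,z,o)$. Each has length at most $16t\delta$. So $f(u,v)$ differs from $g(u,z)+g(z,v)$ by at most $41t\delta\widetilde H$.

The terms through $z$ cancel around the triangle, whose length is at least $2\delta$. Hence $|f|$ of the triangle is at most $62t\widetilde H$ times its length. This also holds when corners coincide, since then $f$ sums to zero.

Now delete $\lfloor k/2\rfloor$ pairwise nonconsecutive corners of $Q$. This cuts off triangles of total length at most $2|Q|$ and does not lengthen the polygon. After at most $\log_2k$ such rounds, at most two corners remain, and $f$ vanishes on that polygon. □

**Distortion.** For any cycle $C$, we have $\psi_0(f)=y(C)/\ell$ and $\psi_J(f)=0$. On cheap cells $f=g$, so (3) applies to them. Lemma 3 applies to the others. By Lemma 2 and (8), the distortion is at most

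$$\left(2+\frac{16}{t}\right)\left(J+\frac{248\,t(K+3)\log_2(K+3)\ln n}{\Gamma}\right).$$

Put $\lambda=\ln\ln b$, $t=\lceil\lambda\rceil$, $K=\lfloor\lambda^{-5}\ln b\rfloor$ and $\Gamma=\lambda^{-1}\ln b$. Then $\ln K=(1-o(1))\lambda$, and the bound becomes

$$(2+o(1))\frac{\ln D}{\lambda}+O\!\left(1+\frac{\ln n}{\lambda^2}\right).\tag{10}$$

Since $D\le n$, $\lambda\to\infty$ and $\lambda=o(\ln n)$, this is the claimed distortion. Since $b\ge n$, each of $J$, $K$, $e^\Gamma$ and $\zeta$ is $b^{o(1)}$, so (9) gives the claimed size. □

## A.7 Lower Bounds in Theorems 2 and 3

**Proposition 1** (Nested hidden choices)**.** *For integers $k,q\ge2$ and $L\ge1$, there is a series–parallel two-way network with at most $4(kq)^L$ nodes on which every cache of size at most $b$ has distortion at least*

$$\frac{1+2L(1-1/q)}{1+\sqrt{\ln b/(k-1)}}.$$

*Proof.* Let $G_0$ be a directed cycle with two arcs. Obtain $G_j$ by replacing each arc of $G_{j-1}$ with a chain of $k$ *bundles*, each consisting of $q$ parallel arcs in the same direction. Then $G_L$ has $2(kq)^L$ arcs. Subdividing each arc once makes it simple without changing cycle means, so we argue on $G_L$.

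Mark one arc in every bundle of every level, uniformly and independently. For an arc $e$ of $G_L$, let $\xi_j(e)$ indicate that its ancestor in $G_j$ is marked. Give $e$ the gain

$$1+2\sum_{j=1}^{L}\big(\xi_j(e)-1/q\big).$$

The cycle that follows marked arcs at all levels shows that $H\ge1+2L(1-1/q)$.

A cycle of $G_j$ either consists of two arcs of one bundle, or traverses whole chains and projects to a cycle of $G_{j-1}$. Hence each cycle $C$ of $G_L$ projects, for some $j\ge0$, to a cycle with two arcs in $G_j$.

If $j=0$, the constant term contributes $\pm1$ to its mean gain. If $j\ge1$, the two arcs are traversed in opposite directions. The constant term and the levels before $j$ then cancel, and level $j$ contributes at most 1.

At level $j+s$, the cycle uses $2k^s$ arcs, all in different bundles. Each contributes $\pm k^{-s}(\xi-1/q)$ to the mean. Thus $y(C)/|C|\le1+Z_C$, where $Z_C$ is a sum of independent centered variables whose squared ranges total at most $\sum_{s\ge1}2k^{-s}=2/(k-1)$. Hoeffding's lemma gives $\mathbb E\,e^{\theta Z_C}\le e^{\theta^2/(4(k-1))}$. Therefore

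$$\mathbb E\max_{C\in\mathcal C}Z_C\le\inf_{\theta>0}\left(\frac{\ln b}{\theta}+\frac{\theta}{4(k-1)}\right)=\sqrt{\frac{\ln b}{k-1}}.$$

Some marking consequently has $\widetilde H\le1+\sqrt{\ln b/(k-1)}$. □

For Theorem 2, fix $q$ with $1+2L(1-1/q)>\alpha$ and take $k=\lfloor(n/4)^{1/L}/q\rfloor$. Distortion at most $\alpha$ then forces $\ln b=\Omega(k)=\Omega(n^{1/L})$.

For Theorem 3, put $\lambda=\ln\ln b$, $q=\lceil\lambda\rceil$, $k=\lceil\lambda\ln b\rceil+1$ and $L=\lfloor\ln(n/4)/\ln(kq)\rfloor$. Then $L=(1-o(1))\ln n/\lambda$, and the distortion is at least $(2-o(1))L$. □

## A.8 Proofs of Corollaries 2 and 3

*Corollary 2.* Let $\Delta=\alpha\max_{C\in\mathcal S}|a_C^\top(h'-h)|/|C|$. Apply the distortion bound to $h'-h$ and to $h-h'$. It shows that the mean of every cycle changes by at most $\Delta$. Hence $H(h')\le H(h)+\Delta$ and $H_{\mathcal C}(h)\le H_{\mathcal C}(h')+\Delta$. The hypothesis gives $H(h)\le H_{\mathcal C}(h)+\tau$, and the three inequalities combine. □

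*Corollary 3.* For each arc $e$ and each $s\in\{1,\dots,n\}$, set $\delta=s\omega_e/(n\ln n)$ and give each arc $e'$ the rounded length $\lceil\omega_{e'}/\delta\rceil$. Take the union of all cycles through $e$ of rounded length at most $N=3n\ln n$. If it is nonempty, subdivide it into unit arcs. The resulting graph has diameter at most $N$ and at most $n^2N$ nodes.

Apply Section A.6 to this graph with $b=n^2N$. By (9) and (10), we obtain a polynomial-size cache of distortion at most $\alpha=(2+o(1))\ln n/\ln\ln n$. The list is the union of these caches over all $e$ and $s$.

Let $\mu\ge0$ be the largest ratio $y/\omega$ in the list. Given a cycle $C$, choose its longest arc $e$ and $s=\lfloor\omega(C)/\omega_e\rfloor$. Its rounded length is at most $\omega(C)/\delta+n\le N$, so it lies in the corresponding graph. Every cached cycle of that graph has mean gain at most $\mu\delta$ per unit arc. Therefore

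$$y(C)\le\alpha\mu\,(\omega(C)+n\delta)\le\alpha\mu\,(1+1/\ln n)\,\omega(C).\qquad\square$$
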